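\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{A Short Proof of a Corrected Guaranteed Cost Tracking Theorem for
Uncertain Coupled Multi-agent Systems over a Directed Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Cheng, Ugrinovskii and Wen on guaranteed
cost tracking over a directed graph, for agents whose coupling obeys integral
quadratic constraints (IQCs). The theorem is false as printed. Two constants in
it must be corrected, and the positivity of a graph matrix must be assumed or
secured by a different choice of weights. The corrected theorem is proved from
one energy identity and one norm estimate per coupling edge. The formulas for
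the gain and the cost bound are unchanged, and the coupling no longer has to be
linear. Three examples show that none of the repairs can be left out.
\end{abstract}

\section{Introduction}

In leader-follower control, a group of agents must track a leader which only
some of them observe. When the agents also act on each other physically, the
interactions can be treated as an uncertainty and bounded by integral quadratic
constraints (IQCs)~\cite{PUS}. One then looks for a consensus protocol whose
quadratic cost is bounded over all admissible interactions.

For undirected graphs, such protocols were obtained from linear matrix
inequalities (LMIs) in \cite{CU13,CU15}. Uncoupled agents were treated by a
Riccati inequality in \cite{JTC}. The directed case is the subject of Theorem~1
of Cheng, Ugrinovskii and Wen~\cite{CUW}. A variant with node-dependent gains,
norm-bounded coupling and a coupled leader appears in \cite[Theorem~1]{CUgs}.

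The proofs in \cite{CUW,CUgs}, which are the closest ones known to us, follow
the same plan. Each coupling signal is split into two by linearity. The LMIs are
rewritten as closed loop Riccati inequalities, and two squares are completed on
each edge. This bounds an auxiliary cost, which is then compared with the true
cost.

The contribution of this paper is a proof that needs no splitting, no closed
loop Riccati inequality and no auxiliary cost. We keep the storage function of
\cite{CUW} and write its energy balance with the true cost, as is usual for
dissipative systems~\cite{Willems}. All the terms containing the control then
form a single quadratic form. For undirected graphs the same grouping occurs,
one eigenvalue at a time, in \cite[Corollary~1]{CU15} and \cite[Lemma~5]{JTC}.
Each coupling signal is estimated whole, by the Cauchy--Schwarz and triangle
inequalities in $L_2$, in the manner of small gain arguments~\cite{Zames}. These
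tools are classical. Used in this order, they also make the linearity assumption
of \cite{CUW} unnecessary.

What we prove is a corrected statement, because the one printed in the arXiv
version of \cite{CUW} is false. In the notation of Section~\ref{main}, the
repairs are as follows.
\begin{enumerate}
\item[(a)] The constant $\sigma=\frac12\lambda_{\max}(H)$ is replaced by
$\sigma=\frac12\lambda_{\min}(H)$. The later paper \cite{CUgs} already uses the
smallest eigenvalue.
\item[(b)] The entry $\vartheta_i/\mu_{ji}$ of the block $\Omega_i$ is replaced
by $\vartheta_j^2/(\vartheta_i\mu_{ji})$.
\item[(c)] The inequality $H>0$ becomes a hypothesis, since the weights
$\vartheta_i$ of \cite{CUW} do not always satisfy it. We allow any positive
weights that do. The construction of \cite{ZLQL} supplies such weights for every
graph admitted in \cite{CUW}.
\end{enumerate}
No further restriction is placed on the agents, the graphs or the uncertainty.

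Section~\ref{formulation} describes the tracking problem. Section~\ref{main}
contains the theorem and its proof, and Section~\ref{algorithm} the resulting
design procedure. The counterexamples behind (a)--(c) are in
Section~\ref{examples}, and Section~\ref{conclusions} concludes.

\section{Problem Formulation and Preliminaries}\label{formulation}

\subsection{Graph theory}

Two directed graphs without self-loops are given on the nodes $1,\dots,N$. In
the coupling graph $\mathcal G_1$, the set $S_i$ consists of the nodes that act
physically on node $i$. In the communication graph $\mathcal G_2$, the set $T_i$
consists of the nodes that send information to node $i$. Put $g_i=1$ if node $i$
observes the leader, and $g_i=0$ otherwise. Let $\mathcal L_2$ be the Laplacian
matrix of $\mathcal G_2$, let $G=\mathrm{diag}\{g_i\}\ne0$, and write
$L=\mathcal L_2+G$. Thus
\begin{equation}\label{L}
(Lv)_i=\sum_{j\in T_i}(v_i-v_j)+g_iv_i,\qquad v\in\mathbb R^N.
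\end{equation}
A prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $1_N$ is the
vector of ones.

\subsection{Problem Formulation}

The leader and the agents obey
\[
\dot x_0=Ax_0,\qquad
\dot x_i=Ax_i+B_1u_i+B_2\sum_{j\in S_i}\xi_{ij},\qquad
\xi_{ij}=\varphi_{ij}(x_j-x_i),
\]
with $x_i(t)\in\mathbb R^n$, $u_i(t)\in\mathbb R^p$ and
$\xi_{ij}(t)\in\mathbb R^m$. Here each $\varphi_{ij}$ is an uncertain causal
operator acting on signals. Let $L_{2e}^n$ be the space of
$\mathbb R^n$-valued signals that are square integrable on every bounded
subinterval of $[0,\infty)$, and fix matrices $C_{ij}\in\mathbb R^{r\times n}$.

\begin{assumption}\label{A1}
The operators $\varphi_{ij}$ map $L_{2e}^n$ into $L_{2e}^m$, and there is a
sequence $t_l\to\infty$, common to all of them, such that
\begin{equation}\label{IQC}
\int_0^{t_l}|\varphi_{ij}(v)(t)|^2dt\le\int_0^{t_l}|C_{ij}v(t)|^2dt
\qquad\text{for all $l$ and all }v\in L_{2e}^n.
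\end{equation}
\end{assumption}

We denote this class of couplings by $\Xi$. Its linear members form the class
$\Xi_0$ of \cite{CUW}.

The tracking errors $e_i=x_0-x_i$ satisfy
\begin{equation}\label{error}
\dot e_i=Ae_i-B_1u_i-B_2\sum_{j\in S_i}\xi_{ij},\qquad
\xi_{ij}=\varphi_{ij}(e_i-e_j).
\end{equation}
The protocol and the cost are
\begin{align}
u_i&=-K\Big\{\sum_{j\in T_i}(x_j-x_i)+g_i(x_0-x_i)\Big\}
    =-K\sum_{k=1}^NL_{ik}e_k,\label{protocol}\\
\mathcal J(u)&=\sum_{i=1}^N\int_0^\infty(e_i'Qe_i+u_i'Ru_i)\,dt,\label{cost}
\end{align}
where $Q=Q'>0$ and $R=R'>0$. As in \cite{CUW}, we consider closed loop solutions
defined on $[0,\infty)$; they are understood to be locally absolutely
continuous. The symbol $\sup_\Xi$ ranges over all couplings in $\Xi$ and all
such solutions with the given initial state.

\begin{problem}\label{P1}
Find a gain $K$ for which the protocol (\ref{protocol}) gives
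$\sup_\Xi\mathcal J(u)<\infty$ for every initial state.
\end{problem}

Because $Q>0$, such a gain makes every tracking error square integrable.

\section{The Main Result}\label{main}

For weights $\vartheta_1,\dots,\vartheta_N>0$, put
\[
\Theta=\mathrm{diag}\{\vartheta_i^{-1}\},\qquad H=\Theta L+L'\Theta,\qquad
M=L'L,\qquad\bar\lambda=\lambda_{\max}(M).
\]
All that we need from the communication graph is a number $\sigma$ with
\begin{equation}\label{graph}
\sigma>0,\qquad H\ge\sigma\,(I+M/\bar\lambda).
\end{equation}
Since $M\le\bar\lambda I$, the choice $\sigma=\frac12\lambda_{\min}(H)$
satisfies (\ref{graph}) whenever $H>0$.

The following known lemma (see \cite{ZLQL}, and \cite[Chapter~6]{BP} for the
underlying $M$-matrix theory) shows that $H>0$ can be arranged. It is not used
in the proof of the theorem, and we prove it only for completeness. Its
assumption holds, in particular, if $\mathcal G_2$ has a spanning tree whose
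root observes the leader, as required in \cite{CUW}.

\begin{assumption}\label{A2}
For every node $i$ there are nodes $i=i_0,i_1,\dots,i_k$, $k\ge0$, with
$i_{s+1}\in T_{i_s}$ for $s<k$ and $g_{i_k}=1$.
\end{assumption}

\begin{lemma}\label{weights}
Under Assumption~\ref{A2}, the vectors $\alpha=L^{-1}1_N$ and
$\beta=(L')^{-1}1_N$ exist and have positive entries. The weights
$\vartheta_i=\alpha_i/\beta_i$ give $H>0$.
\end{lemma}

\emph{Proof: }
Suppose that $Lv\ge0$ entrywise and $\min_iv_i<0$. At a minimizing node $i$ all
terms of (\ref{L}) are nonpositive, hence zero. So $g_i=0$ and every $j\in T_i$
is also minimizing, which contradicts Assumption~\ref{A2}. Thus $Lv\ge0$ implies
$v\ge0$. It follows that $L^{-1}$ exists and is entrywise nonnegative, so its
row sums $\alpha_i$ and column sums $\beta_i$ are positive. With
$D_\alpha=\mathrm{diag}\{\alpha_i\}$ and $D_\beta=\mathrm{diag}\{\beta_i\}$, the
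symmetric matrix $D_\alpha HD_\alpha=D_\beta LD_\alpha+D_\alpha L'D_\beta$ has
nonpositive off-diagonal entries and row sums $\alpha_i+\beta_i>0$. It is
positive definite by diagonal dominance.
\hfill$\Box$

\medskip
Let $\hat C_i$ be the block column of the matrices $C_{ij}$, $j\in S_i$, and let
$\bar C_i$ be the block column of the matrices $C_{ji}$ over those $j$ for which
$i\in S_j$. Blocks with an empty index set are omitted.

\begin{theorem}\label{T1}
Let the weights $\vartheta_i>0$ and the number $\sigma$ satisfy (\ref{graph});
for instance, let $H>0$ and $\sigma=\frac12\lambda_{\min}(H)$. Suppose that
$Y=Y'>0$ and $\nu_{ij},\mu_{ij}>0$, $j\in S_i$, satisfy
\begin{equation}\label{LMI}
\begin{bmatrix}
Z_i&YQ^{1/2}&Y\hat C_i'&Y\bar C_i'\\
Q^{1/2}Y&-\vartheta_i^{-1}I&0&0\\
\hat C_iY&0&-\Phi_i&0\\
\bar C_iY&0&0&-\Omega_i
\end{bmatrix}<0,\qquad i=1,\dots,N,
\end{equation}
where
\begin{gather*}
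Z_i=AY+YA'-\vartheta_i\frac{\sigma^2}{\bar\lambda}B_1R^{-1}B_1'
+\vartheta_i\sum_{j\in S_i}\Big(\frac1{\nu_{ij}}+\frac1{\mu_{ij}}\Big)B_2B_2',\\
\Phi_i=\mathrm{diag}\Big[\frac{\vartheta_i}{\nu_{ij}}I,\ j\in S_i\Big],\qquad
\Omega_i=\mathrm{diag}\Big[\frac{\vartheta_j^2}{\vartheta_i\mu_{ji}}I,\
j:i\in S_j\Big].
\end{gather*}
Then $K=-(\sigma/\bar\lambda)R^{-1}B_1'Y^{-1}$ solves Problem~\ref{P1}, and
\begin{equation}\label{bound}
\sup_\Xi\mathcal J(u)\le\sum_{i=1}^N\vartheta_i^{-1}e_i'(0)Y^{-1}e_i(0).
\end{equation}
\end{theorem}

\emph{Proof: }
Fix a coupling in $\Xi$, a solution, and a time $t_l$ from (\ref{IQC}). Let
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and the norm of
$L_2[0,t_l]$, and let $\mathcal J_l$ be the cost (\ref{cost}) accumulated up to
time $t_l$. Put
\[
c=\sigma/\bar\lambda,\qquad \eta_i=Y^{-1}e_i,\qquad
y_i=R^{-1/2}B_1'\eta_i,\qquad V=\sum_i\vartheta_i^{-1}e_i'Y^{-1}e_i,
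\]
and stack the $y_i$ into a vector $y$. By (\ref{protocol}),
$R^{1/2}u_i=c\sum_kL_{ik}y_k$. Hence the control contributes
$c^2y'(M\otimes I)y$ to the running cost, and
$-2\sum_i\vartheta_i^{-1}y_i'R^{1/2}u_i=-c\,y'(H\otimes I)y$ to $\dot V$.
Integrating $\dot V$ along (\ref{error}) gives the identity
\begin{align}
\mathcal J_l+V(t_l)-V(0)={}&
\sum_i\Big(\frac2{\vartheta_i}\langle\eta_i,Ae_i\rangle+\|Q^{1/2}e_i\|^2\Big)
+c\,\big\langle y,((cM-H)\otimes I)y\big\rangle\nonumber\\
&-\sum_i\sum_{j\in S_i}\frac2{\vartheta_i}\langle B_2'\eta_i,\xi_{ij}\rangle.
\label{energy}
\end{align}
By (\ref{graph}), the term containing $y$ is at most
$-c\sigma\sum_i\|y_i\|^2$. By (\ref{IQC}),
$\|\xi_{ij}\|\le\|C_{ij}(e_i-e_j)\|$. The Cauchy--Schwarz and triangle
inequalities, followed by $2ab\le a^2/s+sb^2$ with $s=\nu_{ij}$ and
$s=\mu_{ij}$, therefore give
\begin{align}
-\frac2{\vartheta_i}\langle B_2'\eta_i,\xi_{ij}\rangle
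&\le\frac2{\vartheta_i}\|B_2'\eta_i\|\big(\|C_{ij}e_i\|+\|C_{ij}e_j\|\big)
\nonumber\\
&\le\Big(\frac1{\nu_{ij}}+\frac1{\mu_{ij}}\Big)\|B_2'\eta_i\|^2
+\frac{\nu_{ij}}{\vartheta_i^2}\|C_{ij}e_i\|^2
+\frac{\mu_{ij}}{\vartheta_i^2}\|C_{ij}e_j\|^2.\label{edge}
\end{align}
Insert these two bounds into (\ref{energy}), and count the last term of
(\ref{edge}) with node $j$. Since $e_i=Y\eta_i$, the result is
$\mathcal J_l+V(t_l)-V(0)\le\sum_i\vartheta_i^{-1}
\langle\eta_i,\Pi_i\eta_i\rangle$, where
\begin{equation}\label{schur}
\Pi_i=Z_i+Y\Big(\vartheta_iQ
+\sum_{j\in S_i}\frac{\nu_{ij}}{\vartheta_i}C_{ij}'C_{ij}
+\sum_{j:\,i\in S_j}\frac{\vartheta_i\mu_{ji}}{\vartheta_j^2}C_{ji}'C_{ji}\Big)Y.
\end{equation}
This is the Schur complement of the last three diagonal blocks in (\ref{LMI}),
so $\Pi_i<0$. As $V(t_l)\ge0$, we get $\mathcal J_l\le V(0)$, and
(\ref{bound}) follows on letting $l\to\infty$.
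\hfill$\Box$

\begin{remark}
Theorem~1 of \cite{CUW}, with the repairs (a)--(c), is the special case
$[\vartheta_1,\dots,\vartheta_N]'=L^{-1}1_N$,
$\sigma=\frac12\lambda_{\min}(H)$, with $\Xi$ reduced to $\Xi_0$. There the
matrix $(\sigma^2/\bar\lambda)R^{-1}$ is written as $\sigma\hat R^{-1}$. The
class $\Xi$ also contains nonlinear couplings, such as
$\varphi_{ij}(v)=\sin(C_{ij}v)$ for $m=r=1$. For these, the splitting
$\xi_{ij}=\varphi_{ij}(e_i)-\varphi_{ij}(e_j)$ used in \cite{CUW,CUgs} is not
available.
\end{remark}

\begin{remark}
The printed constants can still be used in the following ways. If
$\vartheta_i\ge\vartheta_j$ whenever $j\in S_i$, then the printed $\Omega_i$ is
no larger than ours, so the LMIs with that block imply (\ref{LMI}). Next,
suppose that $H>0$ and that (\ref{LMI}) holds with the printed value
$\sigma=\frac12\lambda_{\max}(H)$. Put
$\kappa=\lambda_{\max}(H)/\lambda_{\min}(H)$. Replacing $(\sigma,R)$ by
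$(\sigma/\kappa,R/\kappa^2)$ leaves (\ref{LMI}) unchanged and lowers the cost of
any trajectory by a factor of at most $\kappa^2$. By Theorem~\ref{T1}, $\kappa$
times the printed gain then guarantees $\kappa^2$ times the printed bound.
\end{remark}

\section{The Computational Algorithm}\label{algorithm}

The inequalities (\ref{LMI}) are still linear in $Y$, $1/\nu_{ij}$ and
$1/\mu_{ij}$. Under Assumption~\ref{A2}, the design procedure of \cite{CUW}
therefore carries over as follows.
\begin{itemize}
\item Take the weights $L^{-1}1_N$ if they give $H>0$, and those of
Lemma~\ref{weights} otherwise.
\item Let $\sigma$ be the smallest eigenvalue of $(I+M/\bar\lambda)^{-1}H$. This
is the largest number satisfying (\ref{graph}). Increasing $\sigma$ can only
enlarge the feasible set of (\ref{LMI}).
\item With $e(0)=[e_1'(0)\ \dots\ e_N'(0)]'$, minimize $\gamma$ subject to
(\ref{LMI}) and
\[
\begin{bmatrix}\gamma&e'(0)\\ e(0)&\Theta^{-1}\otimes Y\end{bmatrix}>0.
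\]
\end{itemize}
By the Schur complement, the last constraint says that $Y>0$ and that $\gamma$
exceeds the right-hand side of (\ref{bound}). Hence, at any feasible point, the
gain of Theorem~\ref{T1} achieves $\sup_\Xi\mathcal J(u)<\gamma$.

\section{Examples}\label{examples}

Each example shows that the statement of \cite{CUW} fails if one repair is left
out, even when the other two are made. In all of them the signals are scalar,
$Y=R=1$, the weights are $L^{-1}1_N$, and $\mathcal G_2$ has a spanning tree
rooted at node~1, which alone observes the leader.

\paragraph{(a) The constant $\sigma$.}
Take two uncoupled agents that communicate in both directions. Then
\[
L=\begin{bmatrix}2&-1\\-1&1\end{bmatrix},\qquad
(\vartheta_1,\vartheta_2)=(2,3),\qquad
H=\begin{bmatrix}2&-5/6\\-5/6&2/3\end{bmatrix}>0,\qquad
\bar\lambda=\frac{7+3\sqrt5}2.
\]
The printed value is $\sigma=\frac12\lambda_{\max}(H)=(8+\sqrt{41})/12$, for
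which $\sigma^2/\bar\lambda>0.21$ and $c=\sigma/\bar\lambda<0.18$. Let
$A=Q=0.1$ and $B_1=1$. The LMIs hold, because their Schur complements are
$0.2-\vartheta_i(\sigma^2/\bar\lambda-0.1)<0$. The closed loop is
$\dot e=(0.1I-cL)e$, and its matrix has the eigenvalue
$0.1-c(3-\sqrt5)/2>0.03$. Starting from the corresponding eigenvector gives
$\mathcal J(u)=\infty$. In the proof in \cite{CUW}, the minus sign of $K$ is
lost when the control term is estimated, and this interchanges the extreme
eigenvalues of $H$.

\paragraph{(b) The block $\Omega_i$.}
Take two agents with $T_1=\emptyset$ and $T_2=\{1\}$. Then
\[
L=\begin{bmatrix}1&0\\-1&1\end{bmatrix},\qquad
(\vartheta_1,\vartheta_2)=(1,2),\qquad
H=\begin{bmatrix}2&-1/2\\-1/2&1\end{bmatrix}>0.
\]
Let $S_1=\{2\}$, $S_2=\emptyset$, $A=-4$, $B_1=0$, $B_2=Q=1$ and $C_{12}=3$.
Since $B_1=0$, we have $u=0$ and the value of $\sigma$ is irrelevant. Choose
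$\nu_{12}=1/3$ and $\mu_{12}=5/4$. With the printed block
$\Omega_2=\vartheta_2/\mu_{12}$ the LMIs hold, because their Schur complements
are
\[
-8+3+\tfrac45+1+3=-\tfrac15,\qquad -8+2+\tfrac{45}8=-\tfrac38.
\]
The coupling $\varphi_{12}(v)=-3v$ belongs to $\Xi_0$ and gives
$\dot e_1=-e_1-3e_2$, $\dot e_2=-4e_2$. For $e(0)=[1,-2]'$ the solution is
$e_1=3\exp(-t)-2\exp(-4t)$, $e_2=-2\exp(-4t)$, and
\[
\mathcal J(u)=\frac92-\frac{12}5+\frac12+\frac12=\frac{31}{10}
>3=\sum_i\vartheta_i^{-1}e_i(0)^2.
\]
By continuity, the bound also fails for small $B_1\ne0$. In the proof in
\cite{CUW}, the sum of the terms
$\vartheta_i^{-2}\mu_{ij}|C_{ij}e_j|^2$ is reindexed without reindexing the
factor $\vartheta_i^{-2}$.

\paragraph{(c) Positivity of $H$.}
Take ten uncoupled agents with $T_1=\emptyset$ and $T_i=\{1\}$ for $i\ge2$. Then
$\vartheta_1=1$ and $\vartheta_i=2$ for $i\ge2$. The nonzero entries of $H$ are
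$H_{11}=2$, $H_{ii}=1$ and $H_{1i}=H_{i1}=-1/2$, $i\ge2$. For
$v=[2,1,\dots,1]'$ we find $v'Hv=-1$, contrary to Lemma~1 of \cite{CUW}, which
is quoted there from earlier work. That some published constructions of such
weights are flawed was pointed out in \cite{ZLQL}. Now
$\sigma=\frac12\lambda_{\min}(H)$ is negative. With $A=0$, $B_1=1$ and
$0<Q<\sigma^2/\bar\lambda$ the LMIs hold, while the closed loop is
$\dot e=(|\sigma|/\bar\lambda)Le$. All eigenvalues of $L$ equal $1$, so
$\mathcal J(u)=\infty$ whenever $e(0)\ne0$.

\section{Conclusions}\label{conclusions}

The guaranteed cost tracking theorem of \cite{CUW} fails as printed. It holds
once $\sigma$ and $\Omega_i$ are corrected and the weights are chosen so that
$H>0$, and such weights exist for every graph considered there. The corrected
theorem follows from the energy identity (\ref{energy}) and the edge estimate
(\ref{edge}). Neither uses linearity of the coupling, so the same gain and the
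same cost bound apply to all couplings that satisfy the IQCs.

\begin{thebibliography}{10}

\bibitem{PUS}
I.~R. Petersen, V.~A. Ugrinovskii and A.~V. Savkin, \emph{Robust Control Design
Using $H^\infty$ Methods}, Springer, 2000.

\bibitem{CU13}
Y.~Cheng and V.~Ugrinovskii, ``Guaranteed performance leader-follower control
for multi-agent systems with linear IQC-constrained coupling,'' \emph{American
Control Conference}, 2013. arXiv:1303.2721.

\bibitem{CU15}
Y.~Cheng and V.~Ugrinovskii, ``Leader-follower tracking control with guaranteed
consensus performance for interconnected systems with linear dynamic uncertain
coupling,'' \emph{International Journal of Control}, 88(8), 1663--1677, 2015.
arXiv:1502.04205.

\bibitem{JTC}
J.~Jiao, H.~L. Trentelman and M.~K. Camlibel, ``Distributed linear quadratic
tracking control for leader-follower multi-agent systems: a suboptimality
approach,'' arXiv:1911.11611, 2019.

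\bibitem{CUW}
Y.~Cheng, V.~Ugrinovskii and G.~Wen, ``Guaranteed cost tracking for uncertain
coupled multi-agent systems using consensus over a directed graph,''
\emph{Australian Control Conference}, 2013. arXiv:1309.0365.

\bibitem{CUgs}
Y.~Cheng and V.~Ugrinovskii, ``Gain-scheduled leader-follower tracking control
for interconnected parameter varying systems,'' \emph{International Journal of
Robust and Nonlinear Control}. arXiv:1501.06032, 2015.

\bibitem{Willems}
J.~C. Willems, ``Dissipative dynamical systems, Part~I: General theory,''
\emph{Archive for Rational Mechanics and Analysis}, 45, 321--351, 1972.

\bibitem{Zames}
G.~Zames, ``On the input-output stability of time-varying nonlinear feedback
systems, Part~I,'' \emph{IEEE Transactions on Automatic Control}, 11(2),
228--238, 1966.

\bibitem{ZLQL}
H.~Zhang, Z.~Li, Z.~Qu and F.~L. Lewis, ``On constructing Lyapunov functions for
multi-agent systems,'' \emph{Automatica}, 58, 39--42, 2015.

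\bibitem{BP}
A.~Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical
Sciences}, SIAM, 1994.

\end{thebibliography}

\end{document}
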